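# Limits of optimal data collection design: the case of the fixed effects panel data model with correlated units

Claude

*Autonomous unpublished manuscript*

## Abstract

Gnecco, Nutarelli and Selvi (2021) optimized in closed form the trade-off between training set size and precision of supervision for the Fixed Effects Generalized Least Squares (FEGLS) panel data model. They left open the case of measurement errors correlated across units. This work determines how far an efficiently computable solution extends to that case.

Each unit has its own cost per example, constant in time and chosen in $[c_{\min},c_{\max}]$. Precision is proportional to the $\alpha$-th power of the cost, the noise correlations are known and do not depend on the costs, and the inputs may be correlated across units. The criterion is the large-budget limit of the conditional generalization error, averaged over the units.

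Let $R=c_{\max}/c_{\min}$. For $\alpha\le1$, a design within a factor of the optimum that depends only on $\alpha$ can be found in polynomial time. For $\alpha>1$, unless P = NP, the best factor achievable in polynomial time is $(\tau(\alpha)+o(1))\ln R$ as $R\to\infty$, where $\tau(\alpha)=2(\alpha-1)/\alpha^2$ for $\alpha\le2$ and $\tau(\alpha)=1/2$ for $\alpha\ge2$. The lower bound uses inputs common to all the units and a number of features proportional to the number of units. A deterministic algorithm matches it to first order.

**Keywords** Fixed effects panel data model · Cross-unit correlation · Conditional generalization error · Returns of scale · Hardness of approximation

## 1 Introduction

When several instruments are calibrated together, or several firms are surveyed in the same period, their measurement errors are often correlated. Whoever collects the data must divide a budget between the number of observation periods and the precision bought for each unit. It is natural to ask whether the best division can be computed.

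For independent units and a common cost $c$ per example, Gnecco et al. (2021) gave a simple rule for large budgets. If the noise variance is proportional to $c^{-\alpha}$, the smallest cost is optimal under decreasing returns of scale ($\alpha<1$), and the largest under increasing returns ($\alpha>1$). In a related regression problem with independent errors, Gnecco (2021) found no advantage in giving different costs to different examples. Correlation across units is one of the extensions proposed in Gnecco et al. (2021, Sect. 6).

With such correlation, unequal precisions become valuable, because comparing two measurements that contain the same disturbance at different scales reveals the disturbance. This effect is known in regression (Jones et al. 2008). As Sect. 5 shows, it can make every common-cost design worse than the optimum by an arbitrarily large factor. One therefore has to choose which units to supervise precisely.

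We show that the difficulty of this choice changes at $\alpha=1$, the same value at which the original rule changes. For $\alpha\le1$, the loss caused by restricting to polynomial-time computation is bounded uniformly in the cost range $R$. For $\alpha>1$ and P ≠ NP, its worst-case value grows like $\ln R$, and we find the exact coefficient. The lower bound builds on the reduction of Briët et al. (2017), which gives the factor $\pi/2$ for positive semi-definite quadratic maximization over the cube. The new ingredients are a family of units with many different noise profiles, which makes the gap logarithmic, and a rounding procedure that attains the same coefficient.

Section 2 describes the model, and Sect. 3 derives the design criterion. Section 4 states the two bounds, Sect. 5 illustrates them, and Sect. 6 compares them with earlier work. The proofs are in the Appendices.

## 2 Background

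The observations are

$$z_{n,t}=\eta_n+\beta'x_{n,t}+\varepsilon_{n,t},\qquad n=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

with unknown $\eta_n\in\mathbb R$ and $\beta\in\mathbb R^p$. Each example of unit $n$ costs $c_n\in[c_{\min},c_{\max}]$, where $0<c_{\min}<c_{\max}$. A budget $C$ therefore pays for $T=\lfloor C/\sum_nc_n\rfloor$ periods. The errors have mean zero, are independent of the inputs, and satisfy

$$\mathbb E\{\varepsilon_{n,t}\varepsilon_{m,s}\}=\sigma_n\sigma_m\Gamma_{nm}\Psi_{ts},\qquad \sigma_n^2=kc_n^{-\alpha},\qquad \Psi_{ts}=\rho^{|t-s|}. \tag{2}$$

Here $k,\alpha>0$, $|\rho|<1$, and $\Gamma$ is a known positive definite correlation matrix. Gnecco et al. (2021) treat $\Gamma=I_N$ and $c_1=\dots=c_N$. As in their model, the costs affect the variances but not the correlations.

The arrays $(x_{1,t},\dots,x_{N,t})$ are independent and identically distributed over $t$, with

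$$\operatorname{Cov}(x_{n,t},x_{m,t})=K_{nm}\Sigma, \tag{3}$$

where $\Sigma$ is positive definite and $K$ is a possibly singular correlation matrix. Dependence between the inputs of different units is also allowed in Gnecco et al. (2021, footnote 4). We speak of *common inputs* when $x_{n,t}$ does not depend on $n$, as for sensors exposed to the same stimulus. Then all the entries of $K$ equal 1.

The FEGLS estimate $\hat\beta$ is obtained by subtracting each unit's time average and applying generalized least squares, with the Moore–Penrose pseudoinverse of the covariance matrix of the de-meaned errors. The fixed effects are estimated by $\hat\eta_n=\bar z_n-\hat\beta'\bar x_n$, where bars denote time averages.

## 3 Large-sample approximation of the conditional generalization error

Let $x_n^{test}$ be distributed as $x_{n,1}$ and independent of the training data. The conditional generalization error, averaged over the units, is

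$$\mathcal R=\frac1N\sum_{n=1}^N\mathbb E\left\{\big(\hat\eta_n-\eta_n+(\hat\beta-\beta)'x_n^{test}\big)^2\,\Big|\,\text{training inputs}\right\}.$$

Choose the unit of cost so that $c_{\max}=1$ and $c_{\min}=1/R$. Set

$$q=2/\alpha,\qquad b=R^{-\alpha/2},\qquad w_n=c_n^{\alpha/2}.$$

A *design* is then a vector $w\in[b,1]^N$.

For $y\in\mathbb R^N$, write $\langle y\rangle=N^{-1}\sum_ny_n$ and $\|y\|=\langle y^2\rangle^{1/2}$. Products and functions of vectors are taken componentwise, $y_+$ and $y_-$ are the positive and negative parts of $y$, and $\mathbf 1$ is a vector of ones. Let $A_{nm}=(\Gamma^{-1})_{nm}K_{nm}$. The matrix $A$ is positive definite by the Schur product theorem. Define

$$c(w)=\langle w^q\rangle,\qquad r(w)=\langle w^{-2}\rangle,\qquad \|w\|_A^2=\frac{w'Aw}{N},\qquad J(w)=\frac{\|w\|_A^2}{c(w)}.$$

Thus $c(w)$ is the average cost, $kr(w)$ is the average noise variance, and $J(w)$ measures the information on $\beta$ per unit of cost.

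**Proposition 3.1** *For every design $w$, as $C\to\infty$ with the other parameters fixed, $C\mathcal R$ converges in probability to $kN\frac{1+\rho}{1-\rho}F(w)$, where*

$$F(w)=c(w)r(w)+\frac{\theta}{J(w)},\qquad \theta=\frac pN\,\frac{(1-\rho)^2}{1+\rho^2}. \tag{4}$$

The proof is in Appendix 1. The first term of (4) comes from the fixed effects, and the second from $\beta$.

## 4 Limits on optimizing the trade-off between training set size and precision

By Proposition 3.1, the design problem is

$$\underset{w\in[b,1]^N}{\text{minimize}}\ F(w). \tag{5}$$

For $\Gamma=I_N$ and a common cost $c$, the objective is $(1+\theta)c^{1-\alpha}$. Up to a constant factor, this is problem (29) of Gnecco et al. (2021).

We regard $\alpha>0$ and $R>1$ as fixed rational numbers. An instance consists of $N$, $p$, and rational $\rho$, $\Gamma$, $K$. An algorithm has *ratio* $\lambda\ge1$ if it always returns a design with $F(w)\le\lambda\min F$. Let

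$$\tau(\alpha)=\begin{cases}0,&0<\alpha\le1,\\ 2(\alpha-1)/\alpha^2,&1<\alpha\le2,\\ 1/2,&\alpha\ge2.\end{cases} \tag{6}$$

**Theorem 4.1 (lower bound)** *It is NP-hard to achieve any ratio*

$$\lambda<\max\left\{\frac\pi2,\ \tau(\alpha)(\ln R-6)\right\}$$

*for problem (5). This holds already for instances with $\rho=0$ and common inputs, in which $p/N$ and the condition number of $\Gamma$ are bounded in terms of $\alpha$, $R$ and $\lambda$.*

**Theorem 4.2 (upper bound)** *The following ratios are achieved for problem (5) by deterministic polynomial-time algorithms:*

1. *if $\alpha\le1$: the ratio $200\,(3/2)^{2/\alpha}$, for every $R>1$;*
2. *if $\alpha>1$: the ratio $(\tau(\alpha)+\epsilon)\ln R$, for every $\epsilon>0$ and every $R\ge R_0(\alpha,\epsilon)$.*

The theorems are proved in Appendices 2 and 3, respectively. Together they give the main result.

**Corollary 4.3** *Assume P ≠ NP, and let $\Lambda(\alpha,R)$ be the infimum of the ratios achievable in polynomial time for problem (5). Then*

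$$\lim_{R\to\infty}\frac{\Lambda(\alpha,R)}{\ln R}=\tau(\alpha).$$

*Moreover, $\Lambda(\alpha,R)$ is bounded in $R$ if and only if $\alpha\le1$.*

## 5 Examples

**A common cost can be arbitrarily bad.** Take $N=2$, common inputs, and $\Gamma_{12}=\gamma\in(0,1)$. Then

$$\|w\|_A^2=\frac{w_1^2+w_2^2-2\gamma w_1w_2}{2(1-\gamma^2)}.$$

Every common-cost design has $F(w)\ge\theta\min\{1,R^{\alpha-1}\}$, whereas

$$F(1,b)\le R^\alpha+\frac{2\theta(1-\gamma^2)}{(1-b)^2}.$$

For fixed $\alpha$ and $R$, the quotient of these two bounds diverges as $\gamma\to1$ and $p\to\infty$.

**Where the logarithm comes from.** Informally, the hard instances contain about $R$ groups of units of equal size. A good design supervises precisely a hidden fraction $1/j$ of the $j$-th group. Its information per unit of cost is proportional to $\sum_{j\le R}1/j\approx\ln R$.

If the hidden sets do not exist, every informative combination of the units looks like a Gaussian vector with variance about $1/j$ on the $j$-th group. Such a vector is spread over about $\ln R$ scales. Under increasing returns, a design can profit from only a bounded number of these scales at once. Deciding whether the hidden sets exist is NP-hard.

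## 6 Discussion and possible extensions

We are not aware of earlier approximation or hardness results for problem (5). Berthet and Chandrasekaran (2016) study the allocation of resources among data sources, with emphasis on tractable formulations.

The closest results concern quadratic maximization. For a positive semi-definite form on the cube, Nesterov (1998) obtained the ratio $\pi/2$. Briët et al. (2017), following Guruswami et al. (2016), proved that it is optimal unless P = NP. Bhattiprolu et al. (2021) relate constant-factor approximability over general convex bodies to their geometry, with hardness based on the Small Set Expansion hypothesis.

Bhaskara et al. (2012) consider a quadratic form on $\{-1,0,1\}^N$ divided by the size of the support, which resembles $J$ for $\alpha\ge2$ and $c_{\min}=0$. They obtain a polylogarithmic ratio in the positive semi-definite case. Their evidence against constant ratios for general forms rests on assumptions stronger than P ≠ NP. Corollary 4.3 gives an unbounded threshold, with its leading constant, from P ≠ NP alone. Our proof uses $c_{\min}>0$ to rule out designs concentrated on a negligible set of units, so it does not settle their problem.

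Several tools are borrowed. Step (i) of Appendix 2 is the decoding argument of Guruswami et al. (2016) and Briët et al. (2017). Step (i) of Appendix 3 combines the truncation used by Alon and Naor (2006) with the iteration used by Haagerup and Musat (2007). The logarithmic loss in splitting a vector into level sets, and the role of the profile $j^{-1/2}$, appear in Bollobás and Nikiforov (2004); see also Bilu and Linial (2006). For $1<\alpha<2$ we replace level sets by power-law profiles, which yields the smaller coefficient in (6).

Some questions remain. For $\alpha\le1$, the constants in Theorems 4.1 and 4.2 do not match. The lower bound concerns the worst case, with strongly correlated errors and a dominant second term in (4). It says nothing about inputs that are uncorrelated across units, for which $A$ is diagonal. Costs that vary in time are not considered here.

## Appendix 1: proof of Proposition 3.1

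Let $Q=I_T-\mathbf 1\mathbf 1'/T$ and $\Phi=Q\Psi Q$. Then

$$\Phi^+=\Psi^{-1}-\frac{\Psi^{-1}\mathbf 1\mathbf 1'\Psi^{-1}}{\mathbf 1'\Psi^{-1}\mathbf 1}. \tag{A.1}$$

Indeed, the right-hand side is symmetric, annihilates $\mathbf 1$, and gives $Q$ when multiplied by $\Phi$.

Let $X_n$ be the $T\times p$ input matrix of unit $n$. The estimate $\hat\beta$ is conditionally unbiased, with conditional covariance $G^{-1}$, where

$$G=\frac1k\sum_{n,m}w_nw_m(\Gamma^{-1})_{nm}X_n'\Phi^+X_m .$$

Since $\Phi^+\mathbf 1=0$, we may center the inputs at their expectations. The matrix $\Psi^{-1}$ is tridiagonal with constant off-diagonal entries, and all but two of its diagonal entries equal $(1+\rho^2)/(1-\rho^2)$. The law of large numbers gives

$$\frac1TX_n'\Psi^{-1}X_m\to\frac{1+\rho^2}{1-\rho^2}K_{nm}\Sigma,\qquad \frac1TX_n'\Psi^{-1}\mathbf 1\to0 .$$

As $\mathbf 1'\Psi^{-1}\mathbf 1/T\to(1-\rho)/(1+\rho)>0$, it follows that

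$$\frac GT\to\frac{1+\rho^2}{k(1-\rho^2)}\,(w'Aw)\,\Sigma .$$

The prediction error for unit $n$ is $\bar\varepsilon_n+(\hat\beta-\beta)'(x_n^{test}-\bar x_n)$. After multiplication by $T$, the conditional second moments of its two terms converge to

$$\frac{k}{w_n^2}\,\frac{1+\rho}{1-\rho}\qquad\text{and}\qquad\frac{kp}{w'Aw}\,\frac{1-\rho^2}{1+\rho^2}.$$

For the cross term, average first over $x_n^{test}$ and then apply the Cauchy–Schwarz inequality. Since $\bar x_n\to\mathbb E\{x_{n,1}\}$, this term is $o(1/T)$ in probability. Averaging over $n$ and using $C/T\to Nc(w)$ gives (4). □

## Appendix 2: proof of Theorem 4.1

We use the hardness of Smooth Label Cover (Guruswami et al. 2016; see also Briët et al. 2017, Sect. 2). An instance is a regular graph with vertex set $\mathcal V$, together with a map $\pi_{e,v}:[m]\to[m']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $v\mapsto i_v\in[m]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(i_u)=\pi_{e,v}(i_v)$.

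**Known result.** *For all $\zeta,\gamma>0$ there are integers $m,m'$ depending on $(\zeta,\gamma)$, and an integer $d$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances with the following properties:*

- *every preimage $\pi_{e,v}^{-1}(l)$ has at most $d$ elements;*
- *for every $v$ and $i\ne i'$, one has $\pi_{e,v}(i)=\pi_{e,v}(i')$ for at most a fraction $\gamma$ of the edges at $v$;*
- *a set containing a fraction $\mu$ of the vertices spans at least a fraction $\mu^2/2$ of the edges.*

Below, $|\cdot|$ denotes the Euclidean norm, and $\mathbb E_v$ the average over $\mathcal V$.

**(i)** *For every $\delta\in(0,1)$ there is an $m$ such that, given a rational subspace $\mathcal H\subseteq(\mathbb R^m)^{\mathcal V}$, it is NP-hard to distinguish the following cases.*

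- *YES: some $a\in\mathcal H$ has every $a_v$ equal to a standard basis vector.*
- *NO: for every $a\in\mathcal H$ with $\mathbb E_v|a_v|^2\le1$, at most a fraction $\delta$ of the vertices have $\max_i|a_v(i)|>\delta$.*

Take $\zeta=\delta^8/1024$, which fixes $d$. Put $D=32d^2/\delta^3$ and $\gamma=\delta^2/(16D^2)$. Define $\mathcal H$ by

$$\sum_{i\in\pi_{e,u}^{-1}(l)}a_u(i)=\sum_{i\in\pi_{e,v}^{-1}(l)}a_v(i)\qquad\text{for all }e=\{u,v\},\ l\in[m']. \tag{A.2}$$

A labeling that satisfies every edge gives the YES case. Suppose now that some $a$ violates the NO condition. We construct a labeling that satisfies at least a fraction $\zeta$ of the edges.

By Markov's inequality, the set $\mathcal V_0$ of vertices with $\max_i|a_v(i)|>\delta$ and $|a_v|^2\le2/\delta$ has density at least $\delta/2$. It therefore spans at least a fraction $\delta^2/8$ of the edges.

For $v\in\mathcal V_0$, the list $\mathcal L_v=\{i:|a_v(i)|>\delta/(4d)\}$ has at most $D$ elements. The edges $e$ having an endpoint $v\in\mathcal V_0$ at which $\pi_{e,v}$ is not injective on $\mathcal L_v$ form a fraction at most $\gamma D^2=\delta^2/16$. After discarding them, at least a fraction $\delta^2/16$ of all the edges remains inside $\mathcal V_0$.

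Let $e=\{u,v\}$ be a remaining edge. Choose $i$ with $|a_u(i)|>\delta$, and set $l=\pi_{e,u}(i)$. On each side of (A.2), labels outside the list contribute at most $\delta/4$ in absolute value, and at most one label is in the list. Hence some $i'\in\pi_{e,v}^{-1}(l)$ has $|a_v(i')|>\delta/2$.

Label each $v\in\mathcal V_0$ independently and uniformly among the at most $8/\delta^3$ indices with $|a_v(i)|>\delta/2$. The expected fraction of satisfied edges is at least $(\delta^2/16)(\delta^3/8)^2=\zeta$, as required.

**(ii)** *Let $(j,Y)$ be a random pair with finitely many rational values and rational probabilities, such that $|Y|\le1$ and $\mathbb E\{Y\mid j\}=0$. Put $s_j^2=\mathbb E\{Y^2\mid j\}$. Suppose that $U,V>0$ satisfy the following conditions.*

*(a) Some function $W=W(j,Y)\in\{b,1\}$ has $(\mathbb E\{WY\})^2\ge U\,\mathbb E\{W^q\}$.*

*(b) Whenever $Z\ge0$, $j$ and $g$ are independent, with $\mathbb E\{Z^2\}\le1$ and $g$ standard normal, every random variable $W\in[b,1]$ on the same probability space has $\mathbb E\{WZs_jg\}\le(V\,\mathbb E\{W^q\})^{1/2}$.*

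*Then every ratio $\lambda<U/V$ is NP-hard to achieve, with $\rho=0$, common inputs, and bounded $p/N$ and condition number of $\Gamma$.*

Let $1/\delta$ be a large integer, and take an instance from (i). The constants in $O(\cdot)$ below depend neither on $\delta$ nor on the instance. Put $S=\mathbb E\{Y^2\}$, which is positive by (a).

*The units.* Draw $v$ uniformly from $\mathcal V$, and draw $j$ independently. Then draw $Y_1,\dots,Y_m$ independently from the law of $Y$ given $j$. Represent each outcome $(v,j,Y_1,\dots,Y_m)$ of positive probability by a number of identical units that is proportional to this probability and is at least $\delta^{-2}$. The number $N$ of units is a constant multiple of $|\mathcal V|$.

For $a\in\mathcal H$, let $y_a\in\mathbb R^N$ have entries $\sum_ia_v(i)Y_i$. Then $\|y_a\|^2=S\,\mathbb E_v|a_v|^2$. Let $\Pi$ be the orthogonal projection onto $\{y_a:a\in\mathcal H\}$. It is rational, is computable in polynomial time, and satisfies

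$$\frac{w'\Pi w}{N}=\frac1S\Big(\max\big\{\langle wy_a\rangle:\ a\in\mathcal H,\ \mathbb E_v|a_v|^2\le1\big\}\Big)^2. \tag{A.3}$$

Every entry of a vector in its range is repeated at least $\delta^{-2}$ times, so $\Pi_{nn}\le\delta^2$.

*The correlation matrix.* Set

$$\Gamma_0=I_N-(1-\delta)\Pi,\qquad \Gamma=\Gamma_0+(1-\delta)\operatorname{diag}(\Pi_{11},\dots,\Pi_{NN}).$$

The matrix $\Gamma$ has unit diagonal. In the positive semi-definite order,

$$\delta I_N\preceq\Gamma_0\preceq\Gamma\preceq(1+\delta)\Gamma_0\preceq2I_N .$$

With common inputs, $A=\Gamma^{-1}$. Since $\delta\Gamma_0^{-1}=\Pi+\delta(I_N-\Pi)$, we obtain

$$\frac{\Pi}{1+\delta}\preceq\delta A\preceq\Pi+\delta I_N. \tag{A.4}$$

Take $\rho=0$ and $p=N/\delta^2$, so that $\theta=\delta^{-2}$. Since $c(w)r(w)\le R^\alpha$, every design satisfies

$$\delta F(w)=\frac1{\delta J(w)}+O(\delta). \tag{A.5}$$

*YES case.* Let $a_v$ be the basis vector with index $i_v$. Consider the design with entries $W(j,Y_{i_v})$, where $W$ is the function in (a). By (A.3) and (A.4), $\delta J(w)\ge U/((1+\delta)S)$. Hence

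$$\delta\min F\le S/U+O(\delta). \tag{A.6}$$

*NO case.* Fix a design $w$ and an $a\in\mathcal H$ with $\mathbb E_v|a_v|^2\le1$. We use the $L^1$ Berry–Esseen theorem (Chen et al. 2011, Chapter 4). It states that a sum of independent centered variables $\xi_i$, of total variance $s^2>0$, is within Wasserstein-1 distance $C_0\sum_i\mathbb E|\xi_i|^3/s^2$ of $\mathcal N(0,s^2)$, where $C_0$ is an absolute constant.

Condition on $(v,j)$. If $\max_i|a_v(i)|\le\delta$, the summands of $y_a$ are bounded by $\delta$. So $y_a$ can be coupled with $|a_v|s_jg$, where $g$ is standard normal, with mean absolute difference at most $C_0\delta$. This is trivial when the variance is zero.

At the other vertices, take $g$ independent of $y_a$. These vertices have probability at most $\delta$, and both variables have unconditional second moment at most 1. By the Cauchy–Schwarz inequality, they contribute at most $2\sqrt\delta$ to the mean absolute difference.

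The conditional law of $g$ is always standard normal, so $Z=|a_v|$, $j$ and $g$ are independent. Condition (b) and $w\le1$ give

$$\langle wy_a\rangle\le\sqrt{Vc(w)}+O(\sqrt\delta).$$

As $c(w)\ge1/R$, Eqs. (A.3) and (A.4) yield $\delta J(w)\le V/S+O(\sqrt\delta)$, uniformly in $w$. Hence

$$\delta\min F\ge S/V-O(\sqrt\delta). \tag{A.7}$$

For a sufficiently small constant $\delta$, the bound (A.7) exceeds $\lambda$ times the bound (A.6). An algorithm with ratio $\lambda$ would then distinguish the two cases.

**(iii)** *Every ratio below $\pi/2$ is NP-hard to achieve.*

Let $j=1$ with a small rational probability $\mu$, and $j=0$ otherwise. Let $Y$ be a uniform sign if $j=1$, and $Y=0$ if $j=0$. Taking $W=1$ when $Y=1$, and $W=b$ otherwise, gives (a) with

$$U=\frac{\mu^2(1-b)^2}{4(\mu+1/R)}.$$

For (b), the variable $y=Zs_jg$ has mean zero, so

$$\mathbb E\{Wy\}=\mathbb E\{(W-b)y\}\le(1-b)\mathbb E\{y_+\}\le\frac{(1-b)\mu}{\sqrt{2\pi}}.$$

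Since $W^q\ge1/R$, condition (b) holds with $V=R\mu^2(1-b)^2/(2\pi)$. Finally, $U/V\to\pi/2$ as $\mu\to0$.

**(iv)** *Let $\alpha>1$ and $\tau=\tau(\alpha)$. If $\operatorname{Prob}(y>s)\le B/s^2$ for all $s>0$, then every random variable $W\in[0,1]$ satisfies $\mathbb E\{Wy\}\le(2B\,\mathbb E\{W^q\}/\tau)^{1/2}$.*

Put $\bar q=\max\{q,1\}\in[1,2)$, so that $\tau=\bar q(2-\bar q)/2$. For $u\ge0$, define

$$\chi(u)=\begin{cases}\min\{1,u^{1/(q-1)}\},&q>1,\\ 1_{\{u>1\}},&q\le1.\end{cases}$$

Direct integration gives

$$\int_0^\infty\frac{\chi(u)}{u^2}\,du=\frac1{2-\bar q},\qquad \int_0^\infty\frac{\chi(u)^q}{u^3}\,du=\frac{\bar q}{2(2-\bar q)}. \tag{A.8}$$

For $t>0$, the maximum of $Wy-tW^{\bar q}/\bar q$ over $W\in[0,1]$ is attained at $W=\chi(y_+/t)$ and equals $\int_0^{y_+}\chi(s/t)\,ds$. Using $W^{\bar q}\le W^q$, the tail bound, and (A.8), we get

$$\mathbb E\{Wy\}\le\frac t{\bar q}\,\mathbb E\{W^q\}+\frac{B}{t(2-\bar q)}.$$

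Minimizing over $t$ proves the claim.

**(v)** *For $\alpha>1$, every ratio below $\tau(\ln R-6)$ is NP-hard to achieve.*

We may assume $\ln R>6$. Let $\ell=\lfloor R\rfloor$ and $H=\sum_{j=1}^\ell1/j$, so that $H\ge\ln R$. Let $j$ be uniform on $\{1,\dots,\ell\}$. Given $j$, let $\xi$ be a Bernoulli variable with mean $1/j$, and put $Y=\xi-1/j$. Then $s_j^2=1/j-1/j^2$ and $S\ge(H-2)/\ell$.

For $W=b+(1-b)\xi$, one has $\mathbb E\{WY\}=(1-b)S$ and $\mathbb E\{W^q\}\le(H+1)/\ell$. So (a) holds with

$$U=\frac{(1-b)^2(H-2)^2}{\ell(H+1)}.$$

Since $s_j^2\le1/j$, for every $s>0$,

$$\operatorname{Prob}(Zs_jg>s)\le\operatorname{Prob}\left(j<\frac{Z^2g_+^2}{s^2}\right)\le\frac{\mathbb E\{Z^2g_+^2\}}{\ell s^2}\le\frac1{2\ell s^2}.$$

By (iv), condition (b) holds with $V=1/(\ell\tau)$. Using $(H-2)^2\ge(H+1)(H-5)$ and $b\le R^{-1/2}$,

$$\frac UV\ge\tau\,(1-2R^{-1/2})(\ln R-5)\ge\tau(\ln R-6).$$

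Together with (ii) and (iii), this proves Theorem 4.1. □

## Appendix 3: proof of Theorem 4.2

Each algorithm lists polynomially many designs and returns one with the smallest value of $F$.

We describe the algorithms in exact arithmetic. The convex programs can be solved to polynomially many bits by the ellipsoid method (Grötschel et al. 1988). The powers and geometrically convergent series can be evaluated to the same accuracy. This suffices, because $\|w\|_A^2\ge b^2\lambda_{\min}(A)$ for every design, and the logarithms of the extreme eigenvalues of $A$ are polynomially bounded in the input length. The slack in the stated ratios absorbs the resulting error.

Let $w^*$ be an optimal design, and put $c^*=c(w^*)\in[1/R,1]$. Jensen's inequality gives $r(w^*)\ge(c^*)^{-\alpha}$, hence

$$F(w^*)\ge(c^*)^{1-\alpha}+\frac{\theta c^*}{\|w^*\|_A^2}. \tag{A.9}$$

**(i)** *Given an $N\times N$ matrix $X\succeq0$ and $M\ge1$, one can construct a random vector $f\in\mathbb R^N$, on a sample space of polynomial size, such that*

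$$|f_n|\le2M\sqrt{X_{nn}},\qquad \mathbb E\{f_n^2\}\le(1+1/M)^2X_{nn},\qquad \mathbb E\{ff'\}\succeq X. \tag{A.10}$$

Let $\xi\in\{-1,1\}^N$ have unbiased, 4-wise independent entries. A sample space of polynomial size is constructed in Alon et al. (1986). For $u\in\mathbb R^N$, one has $\mathbb E\{(u'\xi)^2\}=|u|^2$ and $\mathbb E\{(u'\xi)^4\}\le3|u|^4$.

Let $\mathcal T(u)$ be $u'\xi$ clipped to the interval $[-M|u|,M|u|]$. For $u\ne0$,

$$|u'\xi-\mathcal T(u)|\le\frac{(u'\xi)^2}{4M|u|}.$$

By Bessel's inequality, $u-\mathbb E\{\mathcal T(u)\xi\}$ has norm at most $\sqrt3|u|/(4M)\le|u|/(2M)$.

Write $X_{nm}=u_n'u_m$, and define

$$u_n^{(0)}=u_n,\qquad u_n^{(i+1)}=u_n^{(i)}-\mathbb E\{\mathcal T(u_n^{(i)})\xi\},\qquad f_n=\sum_{i\ge0}\mathcal T(u_n^{(i)}).$$

Then $\sum_i|u_n^{(i)}|\le(1+1/M)|u_n|$, which gives the first two bounds in (A.10). By telescoping, $\mathbb E\{f_n\xi\}=u_n$. Bessel's inequality now gives $\mathbb E\{(a'f)^2\}\ge|\sum_na_nu_n|^2=a'Xa$ for every $a\in\mathbb R^N$.

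**(ii)** *Proof for $\alpha\le1$.*

Here $q\ge2$. For each $\kappa\in\{1,1/2,1/4,\dots\}\cap[1/R,1]$, solve the convex program

$$\text{maximize }\operatorname{tr}(AX)/N\quad\text{subject to}\quad X\succeq0,\quad X_{nn}\le(1-b)^2,\quad \frac1N\sum_nX_{nn}^{q/2}\le\kappa .$$

Apply (i) to the solution with $M=1$, and put $\varphi=\kappa^{1/q}\in[b,1]$. For every outcome of $f$, list

$$w^0=\frac{b+\varphi}2\,\mathbf 1,\qquad w^+=w^0+\frac{f_+}4,\qquad w^-=w^0+\frac{f_-}4 .$$

These vectors lie in $[b,1]^N$. Their entries are at least $\varphi/2$, so $r(w)\le4\kappa^{-\alpha}$. By Minkowski's inequality, $c(w)\le(3/2)^q\kappa$.

Consider a value of $\kappa$ with $c^*\le\kappa\le2c^*$, and let $\tilde w$ maximize $\|\cdot\|_A$ among the designs listed for it. For $u=w^*-b\mathbf 1$, the matrix $uu'$ is feasible. Since $f=4(w^+-w^-)$,

$$\|u\|_A^2\le\mathbb E\|f\|_A^2\le64\|\tilde w\|_A^2 .$$

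Also $\|b\mathbf 1\|_A\le\|w^0\|_A$, so $\|w^*\|_A\le9\|\tilde w\|_A$. By (A.9),

$$F(\tilde w)\le2c^*(3/2)^q\left(4(c^*)^{-\alpha}+\frac{81\theta}{\|w^*\|_A^2}\right)\le162\,(3/2)^qF(w^*).$$

In the rest of this appendix, $\alpha>1$ and $\tau=\tau(\alpha)$. The formula $c(h)=\langle h^q\rangle$ is used for all $h\in[0,1]^N$.

**(iii)** *Let $0<t_0<B$, $\nu>1$ and $y\in[0,B]^N$. One can compute a decomposition $y=\sum_i\lambda_ih_i$, with $O(1+\log_\nu(B/t_0))$ terms, $\lambda_i\ge0$ and $h_i\in[0,1]^N$, such that*

$$\sum_i\lambda_i\le2B,\qquad \sum_i\lambda_i\sqrt{c(h_i)}\le t_0+\Big(1+\nu\sqrt{\tau\ln(B/t_0)}\Big)\|y\|. \tag{A.11}$$

With $\chi$ and $\bar q$ as in Appendix 2, the first identity in (A.8) gives

$$y=(2-\bar q)\int_0^\infty\chi(y/t)\,dt .$$

Choose $0=t_{-1}<t_0<\dots<t_I=B$ with $t_i\le\nu t_{i-1}$ for $i\ge1$. For $0\le i\le I$, let $\lambda_i=(2-\bar q)(t_i-t_{i-1})$, and let $h_i$ be the mean of $\chi(y/t)$ over $t\in[t_{i-1},t_i]$.

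The integral over $t>B$ vanishes if $q\le1$. If $q>1$, it contributes one more term, with

$$\lambda_{I+1}=B,\qquad h_{I+1}=(q-1)(y/B)^{1/(q-1)}.$$

This proves the first bound in (A.11).

In the second bound, the term $i=0$ is at most $t_0$. The term $i=I+1$, if present, is at most $\|y\|$, because $q/(q-1)\ge2$. For $1\le i\le I$ and $t\in[t_{i-1},t_i]$, monotonicity of $\chi$ gives $h_i\le\chi(\nu y/t)$. By the Cauchy–Schwarz inequality and the second identity in (A.8),

$$\sum_{i=1}^I\lambda_i\sqrt{c(h_i)}\le(2-\bar q)\left(\int_{t_0}^B\frac{dt}t\right)^{1/2}\left(\int_0^\infty t\,c\big(\chi(\nu y/t)\big)\,dt\right)^{1/2}=\nu\sqrt{\tau\ln(B/t_0)}\,\|y\| .$$

**(iv)** *The algorithm for $\alpha>1$.*

Put

$$L=\ln R,\qquad M=L^{1/4},\qquad \nu=1+1/L,\qquad \delta=L^{-1/(2\alpha)}.$$

From now on, $o(1)$ refers to $R\to\infty$ with $\alpha$ fixed, and is uniform over the instances.

For each $\kappa\in\{1,\nu^{-1},\nu^{-2},\dots\}\cap[1/R,1]$, solve

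$$\text{maximize }\operatorname{tr}(AX)/N\quad\text{subject to}\quad X\succeq0,\quad X_{nn}\le1,\quad \operatorname{tr}(X)/N\le\kappa, \tag{A.12}$$

and apply (i) to the solution. For every outcome of $f$, apply (iii) to $f_+$ and to $f_-$, with $t_0=\sqrt\kappa$ and $B=2M$. For each vector $h$ so obtained, list

$$w_h=\varphi\mathbf 1+(1-\varphi)h,\qquad\text{where}\quad \varphi^q=\max\{1/R,\ \delta(\kappa+c(h))\}. \tag{A.13}$$

List also the design $\mathbf 1$. Since $b\le\varphi=o(1)$, all these vectors are designs for large $R$.

In the analysis, fix a value of $\kappa$ with $c^*\le\kappa\le\nu c^*$, and consider only the designs listed for it.

**(v)** *Each of these designs satisfies $c(w)r(w)\le4\sqrt L\,(c^*)^{1-\alpha}$.*

For $w=\mathbf 1$ this is clear. For $w_h$ we have

$$\sqrt{c(w_h)}\le\varphi^{q/2}+\sqrt{c(h)},\qquad \varphi^q\le\kappa+\delta c(h). \tag{A.14}$$

If $q\le1$, the first inequality follows from subadditivity of $x^q$ and $\sqrt x$. If $1<q<2$, it follows from Minkowski's inequality and subadditivity of $x^{q/2}$. The second inequality uses $\kappa\ge1/R$ and $\delta\le1$.

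Thus $c(w_h)\le4(\kappa+c(h))$, while

$$r(w_h)\le\varphi^{-2}\le\delta^{-\alpha}(\kappa+c(h))^{-\alpha}.$$

The claim follows from $\delta^{-\alpha}=\sqrt L$, $\kappa\ge c^*$ and $\alpha>1$.

**(vi)** *The largest value $\bar J$ of $J$ among these designs satisfies $J(w^*)\le(1+o(1))\,\tau L\bar J$.*

By (A.13), (A.14) and $\varphi\le\varphi^{q/2}$,

$$(1-\varphi)\|h\|_A\le\|w_h\|_A+\varphi\|\mathbf 1\|_A\le\sqrt{\bar J}\,\big(\sqrt{c(h)}+2\varphi^{q/2}\big).$$

Since $\varphi^{q/2}\le\sqrt\kappa+\sqrt{\delta c(h)}$, this gives

$$\|h\|_A\le(1+o(1))\sqrt{\bar J}\,\big(\sqrt{c(h)}+2\sqrt\kappa\big).$$

Sum this inequality over the decompositions of $f_+$ and $f_-$, using (A.11). Here $\ln(B/t_0)\le L/2+\ln(2M)$ and $\|f_+\|+\|f_-\|\le\sqrt2\|f\|$. For every outcome of $f$, we obtain

$$\|f\|_A\le(1+o(1))\sqrt{\bar J}\,\Big(\sqrt{\tau L}\,\|f\|+O(M)\sqrt\kappa\Big). \tag{A.15}$$

Because $q<2$ and $w^*\le1$, one has $\langle(w^*)^2\rangle\le c^*\le\kappa$. Hence $w^*(w^*)'$ is feasible in (A.12), and (A.10) gives

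$$\mathbb E\|f\|_A^2\ge\|w^*\|_A^2,\qquad \mathbb E\|f\|^2\le(1+1/M)^2\kappa .$$

Take root mean squares in (A.15). Since $M\to\infty$ and $M=o(\sqrt L)$,

$$\|w^*\|_A^2\le(1+o(1))\,\tau L\kappa\bar J .$$

Dividing by $c^*\ge\kappa/\nu$ proves the claim.

**(vii)** *Conclusion.*

By (v), (vi) and (A.9), the listed design that attains $\bar J$ satisfies, for large $R$,

$$F(w)\le4\sqrt L\,(c^*)^{1-\alpha}+(1+o(1))\,\tau L\,\frac{\theta}{J(w^*)}\le(1+o(1))\,\tau L\,F(w^*).$$

This proves Theorem 4.2. □
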